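\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\spec}{\mathrm{Spec}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Nor}{\mathrm{Nor}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{st}{Statement}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Smooth and singular convex hulls of Gaussian processes}
\author{Claude}
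\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convex hull of a continuous centered Gaussian process in $\R^k$ with independent identically distributed coordinates is Tsirelson's spectrum $\spec_kK$ of a convex compact subset $K$ of a Hilbert space. We study when this hull has a $C^1$ boundary. For Brownian motion, smoothness goes back to L\'evy in the plane and is due to Alexander and Eldan in higher dimensions.

We prove that the planar hull is almost surely smooth if and only if the location of the maximum of one coordinate has no atoms. We also give a sufficient condition for smoothness in all dimensions, which holds for fractional Brownian motion with any Hurst index.

Our main result is a phase transition. For the fractional Gaussian field of regularity $\nu$ on the $d$-dimensional torus and $k\geq d+2$, the hull is almost surely smooth if $\nu\leq1$ and almost surely not smooth if $\nu>1$. In the second case, the parameters mapped to singular boundary points form a set of Hausdorff dimension $d\min(\nu-1,1)$.
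\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Gaussian spectra of convex sets}
Let $\xi$ be the isonormal process on a separable Hilbert space $H$, and let $X=(\xi_1,\ldots,\xi_k)$ consist of $k\geq2$ independent copies of $\xi$. Consider a compact set $T\subset H$ on which $\xi$ has a continuous modification, and let $K$ be the closed convex hull of $T$. Then $\xi$ has a continuous affine modification on $K$, and the \textit{$k$-dimensional spectrum} of $K$ is the random convex set
\[
\spec_kK=X(K)=\conv X(T)\subset\R^k .
\]
Conversely, take a continuous centered Gaussian process on a compact metric space, with independent identically distributed coordinates. Its convex hull has this form.

By the theorems of Sudakov \cite{Sud} and Tsirelson \cite{Ts}, the mean volume of $\spec_kK$ is proportional to the intrinsic volume $V_k(K)$. Dospolova \cite{Dos} defined mixed volumes in $H$ and proved that
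\[
\tilde V(K_1,\ldots,K_k)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\tilde V_k(\spec_kK_1,\ldots,\spec_kK_k),
\]
where $\kappa_k$ is the volume of the unit ball in $\R^k$. To evaluate the right-hand side for two Wiener spirals, she uses Cauchy's formulae together with the smoothness of the planar Brownian hull. This raises the question studied here: for which $K$ and $k$ is $\spec_kK$ smooth?

\subsection{Smoothness of the Brownian convex hull}
A boundary point of a convex compact set in $\R^k$ is \textit{singular} if it has two linearly independent outer normals. A set without singular points is called \textit{smooth}. Equivalently, it has interior points and its boundary is a $C^1$ hypersurface (see \cite[Section 2.2]{Sch}).

The smoothness of the planar Brownian hull was stated by L\'evy \cite{Levy}. Proofs were given by El Bachir \cite{ElB} and by Cranston, Hsu and March \cite{CHM}, and the related cone points were studied by Evans \cite{Ev}. Eldan \cite{El} conjectured that the Brownian hull is smooth in every dimension, and Alexander and Eldan \cite{AE} proved this. Davydov \cite{Dav} studied the convex hull of fractional Brownian motion and showed that the endpoints of the path lie in its interior. We are not aware of a published result on the smoothness of this hull.

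The cases $k=2$ and $k\geq3$ differ for a simple reason. In the plane, the normal cone at a singular point has non-empty interior, so countably many fixed directions detect it. For $k\geq3$ it can be a flat sector whose position depends on the realization.

\subsection{Fractional Gaussian fields}
Let $\T^d=\R^d/\Z^d$ and $\nu>0$. The \textit{fractional Gaussian field of regularity} $\nu$ is the centered Gaussian field on $\T^d$ with covariance
\begin{equation}\label{cov}
\E\xi(s)\xi(t)=\sum_{m\in\Z^d\setminus\{0\}}|m|^{-2\nu-d}\cos2\pi\langle m,s-t\rangle .
\end{equation}
It is the isonormal process on the set $T=\Gamma(\T^d)$, where
\[
\Gamma(s)=\big(|m|^{-\nu-d/2}e^{2\pi i\langle m,s\rangle}\big)_{m\neq0}
\]
and complex $\ell^2$ is regarded as a real Hilbert space. We identify $s$ with $\Gamma(s)$ and denote the closed convex hull of $T$ by $K_{d,\nu}$.

The realizations belong to $C^1$ exactly when $\nu>1$, and to $C^2$ exactly when $\nu>2$. For $d=1$ the process $X$ is a random closed curve. Up to translation and scale, $\nu=1/2$ gives the Brownian bridge, and $\nu=3/2$ gives a periodic version of integrated Brownian motion.

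\section{Main results}

\subsection{Criteria of smoothness}
The maximum of $\xi$ on $T$ is almost surely attained at a single point \cite[Lemma 2.6]{KP}, which we denote by $\tau$. In the plane its distribution decides the question.

\begin{thm}\label{planar}
Let $T\subset H$ be a compact set on which $\xi$ is continuous. Then $\spec_2K$ is almost surely smooth if and only if $\Prob(\tau=t)=0$ for every $t\in T$.
\end{thm}

For higher dimensions we add a geometric assumption, which says that every point of $T$ is nearly the apex of a cone containing $T$. Recall that $T$ is \textit{doubling} if each ball in $T$ can be covered by a bounded number of balls of half the radius.

\begin{thm}\label{smooth}
Let $T\subset H$ be compact and doubling. Assume that the following conditions hold as $\epsilon\to0$.
\begin{enumerate}
\item[(A)] For each $t\in T$ there is $h_{t,\epsilon}\in H$ such that
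\[
\langle h_{t,\epsilon},t-s\rangle\geq\|t-s\|\quad\text{for all }s\in T\text{ with }\|t-s\|\geq\epsilon,
\]
and $\sup_t\|h_{t,\epsilon}\|\leq\epsilon^{-o(1)}$.
\item[(B)] For some $b>0$ we have $\sup_t\Prob(\|\tau-t\|\leq\epsilon)\leq\epsilon^b$.
\end{enumerate}
Then $\spec_kK$ is almost surely smooth for every $k\geq2$.
\end{thm}

\begin{cor}\label{fbm}
Let $M\subset\R^d$ be a connected compact set with more than one point. Let the coordinates of $X$ be independent fractional Brownian fields, $\E(\xi(s)-\xi(t))^2=|s-t|^{2\nu}$, where $0<\nu<1$. Then $\conv X(M)\subset\R^k$ is almost surely smooth for every $k\geq2$.
\end{cor}

The case $M=[0,1]$, $\nu=1/2$ is the theorem of Alexander and Eldan. Our proof uses neither the Markov property nor any information about facets.

\subsection{The phase transition}
For a fractional Gaussian field put
\[
\Sigma_0=\{t\in\T^d:X(t)\in\partial\,\spec_kK_{d,\nu}\},\qquad \Sigma=\{t\in\Sigma_0:X(t)\text{ is singular}\}.
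\]
We write $\dim$ for Hausdorff dimension. The following theorem is the main result of the paper.

\begin{thm}\label{main}
Let $d\geq1$, $k\geq2$ and $\nu>0$. The following assertions hold almost surely.
\begin{enumerate}
\item If $\nu\leq1$ or $k=2$, then $\spec_kK_{d,\nu}$ is smooth.
\item If $\nu>1$ and $k\geq d+2$, then $\spec_kK_{d,\nu}$ is not smooth, and
\[
\dim\Sigma=\dim\Sigma_0=d\min(\nu-1,1).
\]
\item If $1<\nu<3/2$, then any two outer unit normals $u,v$ at the same boundary point satisfy $\langle u,v\rangle\geq3-2\nu$.
\end{enumerate}
\end{thm}

For curves this settles all pairs $(k,\nu)$: \textit{in dimension three and higher, the convex hull of a fractional Gaussian loop has a $C^1$ boundary if and only if the loop itself is not $C^1$.} Part (3) shows that the singularities flatten out as $\nu$ decreases to $1$. Since $\tau$ is uniform on the torus for every $\nu$, part (2) also shows that Theorem \ref{planar} fails for $k=3$ and that condition (A) cannot be dropped from Theorem \ref{smooth}.

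For $\nu>2$ part (2) is elementary. The substance lies in the range $1<\nu\leq2$, where we construct exceptional parameters at which the first-order Taylor remainder of $X$ stays in a proper cone on all scales. These resemble Kahane's slow points \cite{Kah}. The formula for $\dim\Sigma_0$ has a known counterpart for graphs: the convex minorant of integrated fractional Brownian motion has a contact set whose dimension is the Hurst index. This is due to Sinai \cite{Sin} in the Brownian case and to Molchan \cite{Mol17} in general.

\begin{rem}
By Kakutani's theorem, Theorem \ref{main} remains true if the weights in \eqref{cov} are replaced by $\sigma_m^2$, where $\sigma_m=\sigma_{-m}>0$ and $\sum_m(\sigma_m|m|^{\nu+d/2}-1)^2<\infty$. We do not decide smoothness when $\nu>1$ and $3\leq k\leq d+1$. This range is empty for curves.
\end{rem}

Section \ref{prelim} collects the tools. Theorems \ref{planar} and \ref{smooth} are proved in Section \ref{proof12}, and Corollary \ref{fbm} in Section \ref{proofcor}. Section \ref{upper} contains parts (1) and (3) of Theorem \ref{main} and the upper bound in part (2). The singular points are constructed in Section \ref{lower}.

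\section{Preliminaries}\label{prelim}

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$ and on the process. The closed ball with center $t$ and radius $r$ is $B(t,r)$.

\subsection{Normal cones}
For $u\in\R^k$ put $\xi^u=\langle u,X\rangle$. If $|u|=1$, this is a copy of $\xi$. The set
\[
\Nor(t)=\{u\in\R^k:\xi^u(t)=\max_T\xi^u\}
\]
is the normal cone of the hull at $X(t)$. For $0\leq\theta<\pi/2$, let $\Sigma_\theta$ be the compact set of those $t$ for which $\Nor(t)$ contains two unit vectors making the angle $\theta$. This agrees with the definition of $\Sigma_0$. Since normal cones are convex, the set $\Sigma$ of parameters mapped to singular points is the union of the $\Sigma_\theta$ over rational $\theta\in(0,\pi/2)$.

Every point $x$ of the hull is a convex combination of points $X(t_i)$ with positive weights, and each normal at $x$ belongs to each $\Nor(t_i)$. Hence the hull is smooth if and only if $\Sigma=\varnothing$.

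\subsection{Two Gaussian inequalities}
We freely use Gaussian concentration, Fernique's theorem, Dudley's entropy bound and Kolmogorov's continuity criterion; see \cite{AT,Bog}.

Let $\mu$ be a centered Gaussian measure and let $h$ have Cameron--Martin norm $\|h\|$. For a measurable set $E$ put $\ell(E)=\sqrt{-2\log\mu(E)}$. Then
\begin{equation}\label{shift}
\ell(E)-\|h\|\leq\ell(E+h)\leq\ell(E)+\|h\| .
\end{equation}
Indeed, the Cameron--Martin formula and H\"older's inequality give
\[
\mu(E+h)\leq\mu(E)^{1-1/p}e^{(p-1)\|h\|^2/2},\qquad p>1.
\]
Optimizing in $p$ gives the first inequality, and replacing $h$ by $-h$ gives the second. We use \eqref{shift} to move barriers in persistence problems, as Aurzada and Dereich do in \cite{AD}.

Next, let $u,v$ be unit vectors making an angle $\theta\in[0,\pi/2)$. Nelson's hypercontractive inequality (see \cite[Chapter 5]{Jan}) gives, for every measurable set $E$ of realizations,
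\begin{equation}\label{hyper}
\Prob(\xi^u\in E,\ \xi^v\in E)\leq\Prob(\xi\in E)^{q},\qquad q=q(\theta)=\frac2{1+\cos\theta}.
\end{equation}
Its application to locations of maxima follows an idea familiar from the theory of chaos for Gaussian fields \cite{Cha}.

\subsection{Functions on the torus}
Functions on $\T^d$ are regarded as periodic functions on $\R^d$, and $\mathsf Q=[-\frac12,\frac12]^d$. For a $C^1$ function $f$ we write
\[
\Rem_tf(y)=f(t+y)-f(t)-Df(t)y .
\]
If $t$ is a point of global maximum of $f$, then $\Rem_tf\leq0$.

For $0<\nu<2$ and $r\leq1/2$ consider the function
\[
P_r(y)=\sum_{0<|m|\leq1/r}|m|^{-\nu-d}\cos2\pi\langle m,y\rangle .
\]
It equals $\langle h,\Gamma(y)\rangle$ for $h=(|m|^{-d/2}\one_{|m|\leq1/r})_{m\neq0}$, and
\begin{equation}\label{peak}
\|h\|^2\leq C\log(1/r),\qquad P_r(y)-P_r(0)\leq-c|y|^\nu\quad\text{for }y\in\mathsf Q,\ |y|\geq r .
\end{equation}
For the last bound, keep only the terms with $|m|\leq\max(1,\frac1{2|y|})$. They satisfy $|\langle m,y\rangle|\leq\frac12$, so that $1-\cos2\pi\langle m,y\rangle\geq8\langle m,y\rangle^2$. By symmetry their total contribution to $P_r(0)-P_r(y)$ is at least $\frac8d|y|^2\sum|m|^{2-\nu-d}\geq c|y|^\nu$.

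\section{Proofs of Theorems \ref{planar} and \ref{smooth}}\label{proof12}

\begin{proof}[Proof of Theorem \ref{planar}]
If $\Prob(\tau=t)=p>0$, then with probability $p^2$ both $\xi_1$ and $\xi_2$ are maximal at $t$. The point $X(t)$ is then singular.

Suppose that $\tau$ has no atoms, and fix a countable dense subset of the unit circle. If $t\in\Sigma$, then $\Nor(t)$ contains two vectors $u,v$ of this subset making an angle $\theta\in(0,\pi/2)$. So it suffices to show that, for fixed $u,v$, the maximizers of $\xi^u$ and $\xi^v$ almost surely differ. Split $T$ into finitely many Borel sets $T_i$ with $p_i=\Prob(\tau\in T_i)\leq\epsilon$. By \eqref{hyper}, the two maximizers lie in the same $T_i$ with probability at most $\sum_ip_i^q\leq\epsilon^{q-1}$. Since $q>1$, this tends to zero with $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Fix $\theta\in(0,\pi/2)$ and let $q=q(\theta)>1$. We show that $\Sigma_\theta=\varnothing$ almost surely. Take a small $\delta\in(0,1/3)$, to be chosen below, and put
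\[
\eta=\epsilon^\delta,\qquad R=\epsilon\eta^{-3}.
\]
The covering numbers of a doubling set grow polynomially. Hence $X$ is almost surely H\"older continuous on $T$ with every exponent less than $1$. With probability tending to $1$ as $\epsilon\to0$, we therefore have
\begin{equation}\label{holder}
|X(s)-X(t)|\leq\eta^{-1}\max(\|s-t\|,\epsilon)\quad\text{for all }s,t\in T .
\end{equation}

Let $T_\epsilon$ be a maximal $\epsilon$-separated subset of $T$. Let $\mathcal U$ be an $\eta^3$-net in the set of pairs of unit vectors making the angle $\theta$, with $|\mathcal U|\leq C\eta^{-6k}$. Suppose that \eqref{holder} holds and that $\Nor(t^*)$ contains such a pair $(u^*,v^*)$. Approximate $t^*$ by $t\in T_\epsilon$ and $(u^*,v^*)$ by $(u,v)\in\mathcal U$. For $\|s-t\|\geq R$ we get
\[
\xi^u(s)-\xi^u(t)\leq\xi^{u^*}(t^*)-\xi^{u^*}(t)+\eta^3|X(s)-X(t)|\leq\frac\epsilon\eta+\eta^2\|s-t\|\leq2\eta^2\|s-t\| .
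\]
The same holds for $v$. Thus $\xi^u$ and $\xi^v$ both belong to
\[
E_t=\{f:\ f(s)-f(t)\leq2\eta^2\|s-t\|\text{ whenever }\|s-t\|\geq R\}.
\]

Shift $E_t$ by the function $s\mapsto3\eta^2\langle h_{t,R},s\rangle$. By (A), every function in the shifted set has all its maximizers in $B(t,R)$, and the norm of the shift is at most $1$ for small $\epsilon$. Put $p_t=\Prob(\|\tau-t\|\leq R)$. By (B), $p_t\leq R^b\to0$ uniformly in $t$. So \eqref{shift} gives $\Prob(\xi\in E_t)\leq p_t^{1-o(1)}$, and \eqref{hyper} gives
\[
\Prob(\xi^u\in E_t,\ \xi^v\in E_t)\leq p_t^{(1+q)/2}\leq p_tR^{b(q-1)/2}
\]
for small $\epsilon$.

By the doubling property, a ball of radius $R$ contains at most $C(R/\epsilon)^D$ points of $T_\epsilon$, where $D$ depends only on $T$. Hence $\sum_{t\in T_\epsilon}p_t\leq C\eta^{-3D}$. The union bound now yields
\[
\Prob(\Sigma_\theta\neq\varnothing)\leq o(1)+C\epsilon^{(1-3\delta)b(q-1)/2-(6k+3D)\delta}.
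\]
The exponent is positive if $\delta$ is small enough. Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\section{Proof of Corollary \ref{fbm}}\label{proofcor}

Up to a random translation, the field is the isonormal process on $T=\{p_s:s\in M\}$, where $p_s(x)=e^{i\langle x,s\rangle}-1$. Here $H$ is the complex space $L^2(\R^d,c|x|^{-2\nu-d}dx)$, regarded as a real one. Since $\|p_s-p_t\|=|s-t|^\nu$, the set $T$ is doubling.

To check (A), let $r=\epsilon^{1/\nu}$ and
\[
h(x)=|x|^\nu e^{i\langle x,t\rangle}\,\one\{1/\operatorname{diam}M\leq|x|\leq2/r\}.
\]
Then $\|h\|^2\leq C\log(1/r)$. For $s\in M$ with $|s-t|\geq r$,
\[
\langle h,p_t-p_s\rangle\geq c\int_{1\leq|x||s-t|\leq2}(1-\cos\langle x,s-t\rangle)|x|^{-\nu-d}\,dx=c'|s-t|^\nu .
\]
So a constant multiple of $h$ is as required.

To check (B), fix $t\in M$. By scaling and Markov's inequality, $\max_{B(t,r)}\xi-\xi(t)\leq r^{\nu/2}$ outside an event of probability $Cr^{\nu/2}$. As $M$ is connected, there are points $s_j\in M$ with $|s_j-t|=2^{-j}$ for all $j$ such that $r^{1/2}\leq2^{-j}\leq\frac12\operatorname{diam}M$. The number $n$ of these indices is of order $\log(1/r)$. Put $\zeta_j=2^{j\nu}(\xi(s_j)-\xi(t))$. If the maximizer over $M$ lies in $B(t,r)$, then $\zeta_j\leq1$ for all $j$, apart from the exceptional event.

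The $\zeta_j$ are standard normal, and the covariance formula gives
\[
|\E\zeta_i\zeta_j|\leq C2^{-\min(\nu,1-\nu)|i-j|}.
\]
Their covariance matrix thus has bounded norm. Consequently $\sum_j(\zeta_j-1)_+$ is a $C\sqrt n$-Lipschitz function of a standard Gaussian vector, and its mean is $cn$. By concentration it vanishes with probability at most $e^{-c'n}$. This proves (B), and Theorem \ref{smooth} applies. \qed

\section{Proof of Theorem \ref{main}: smoothness and upper bounds}\label{upper}

\subsection{The smooth phase}
By stationarity, $\tau$ is uniformly distributed on $\T^d$. The case $k=2$ therefore follows from Theorem \ref{planar}.

Let $\nu\leq1$. For $y\in\mathsf Q$, formula \eqref{cov} shows that $\|\Gamma(t+y)-\Gamma(t)\|$ is comparable to $|y|^\nu$ if $\nu<1$, and to $|y|\log^{1/2}(2\sqrt d/|y|)$ if $\nu=1$. Hence $T$ is doubling and (B) holds. Put $r=\epsilon^{2/\nu}$. If $\epsilon$ is small and $\|\Gamma(t+y)-\Gamma(t)\|\geq\epsilon$, then $|y|\geq r$ and
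\[
\|\Gamma(t+y)-\Gamma(t)\|\leq C|y|^\nu\log^{1/2}(1/\epsilon).
\]
By \eqref{peak}, the function $C\log^{1/2}(1/\epsilon)P_r(\cdot-t)$ provides (A), with norm $O(\log(1/\epsilon))$. Theorem \ref{smooth} gives part (1).

\subsection{Persistence of the Taylor remainder}
In the rest of this section $1<\nu<2$. For small $r$ we write
\[
\gamma_0=d(2-\nu),\qquad n=\log(1/r),\qquad r'=rn^{-2/(\nu-1)} .
\]
Let $\Omega_r$ be the event that
\[
|DX(s)-DX(t)|\leq n\max(|s-t|,r^2)^{\nu-1}\quad\text{for all }s,t .
\]
Since $\E|DX(s)-DX(t)|^2\leq C|s-t|^{2\nu-2}$, the corresponding normalized increments have bounded variances, and their expected supremum is $O(\sqrt n)$. Hence $\Prob(\Omega_r^c)\leq e^{-cn^2}$. The formula $\Rem_tX(y)=\int_0^1(DX(t+\lambda y)-DX(t))y\,d\lambda$ shows that on $\Omega_r$
\begin{equation}\label{remmod}
|\Rem_tX(y)|\leq n|y|^\nu,\qquad|\Rem_tX(y)-\Rem_{t^*}X(y)|\leq\frac2n|y|^\nu
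\end{equation}
whenever $|y|\geq r$ and $|t-t^*|\leq r'$.

\begin{lm}\label{pers}
Fix $a>0$. As $r\to0$,
\begin{align}
\Prob\big(\Rem_0\xi(y)\leq-a|y|^\nu\text{ for }r\leq|y|\leq\tfrac12\big)&\leq C_a\,r^{\gamma_0},\label{persup}\\
\Prob\big(\Rem_0\xi(y)\leq a|y|^\nu\text{ for }r\leq|y|\leq n^{-2}\big)&\geq r^{\gamma_0+o(1)}.\label{perslow}
\end{align}
\end{lm}

Deducing persistence bounds from stationarity and the position of the maximum is an idea of Molchan \cite{Mol99,Mol17}.

\begin{proof}
Let $S$ be the set of those $t\in B(0,\frac14)$ for which $\Rem_t\xi$ satisfies the inequalities in \eqref{persup}. If $t,t'\in S$ and $|t-t'|\geq r$, then
\[
\langle\nabla\xi(t')-\nabla\xi(t),t'-t\rangle=\Rem_t\xi(t'-t)+\Rem_{t'}\xi(t-t')\leq-2a|t-t'|^\nu .
\]
Thus $\nabla\xi$ maps an $r$-separated subset of $S$ injectively to a $2ar^{\nu-1}$-separated set. It follows that
\[
\Vol_d(S)\leq Cr^d\Big(1+\frac{\|\nabla\xi\|_\infty}{ar^{\nu-1}}\Big)^d .
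\]
Taking expectations and using stationarity, we obtain \eqref{persup}.

For \eqref{perslow}, separate $d$ terms of the Fourier series:
\[
\xi(y)=\xi'(y)+\sum_{l=1}^d\zeta_l\sin2\pi y_l ,
\]
where $\zeta$ is a non-degenerate Gaussian vector independent of $\xi'$. If $|\zeta|\leq n$ and $|y|\leq n^{-2}$, then
\begin{equation}\label{sines}
|\Rem_0\xi(y)-\Rem_0\xi'(y)|\leq Cn|y|^3\leq Cn^{-1}|y|^\nu .
\end{equation}
Let $E'$ be the event that $\Rem_0\xi'(y)\leq\frac a2|y|^\nu$ for $r\leq|y|\leq n^{-2}$. Suppose that $|\tau|\leq r'$, $|\zeta|\leq n$ and $\Omega_r$ occurs. Then $|\nabla\xi(0)|\leq r^{\nu-1}$. Moreover $E'$ occurs, by \eqref{remmod}, \eqref{sines} and the inequality $\Rem_\tau\xi\leq0$. Given $\xi'$, the vector $\nabla\xi(0)$ has a density bounded by a constant. Therefore
\[
c(r')^d-2e^{-cn^2}\leq\Prob\big(E',\ |\nabla\xi(0)|\leq r^{\nu-1}\big)\leq Cr^{d(\nu-1)}\Prob(E').
\]
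So $\Prob(E')\geq r^{\gamma_0+o(1)}$. One more use of \eqref{sines} gives \eqref{perslow}.
\end{proof}

\subsection{Upper bounds}
For $a\in\R$ let $E(r,a)$ be the set of periodic $C^1$ functions $f$ with $\Rem_0f(y)\leq a|y|^\nu$ for $r\leq|y|\leq\frac12$. Fix a small $a>0$. By \eqref{peak}, $E(r,a)+CaP_r\subset E(r,-a)$, and this shift has norm at most $Ca\sqrt n$. From \eqref{shift} and \eqref{persup} we get, for small $r$,
\begin{equation}\label{Era}
\Prob(\xi\in E(r,a))\leq r^{\gamma_0-Ca}.
\end{equation}

Fix $\theta\in[0,\pi/2)$. Take an $r'$-net in $\T^d$ with $r^{-d-o(1)}$ points. Take also an $n^{-2}$-net $\mathcal U$, with at most $Cn^{4k}$ elements, in the set of pairs of unit vectors making the angle $\theta$. Mark a point $t$ of the first net if $\xi^u(t+\cdot)$ and $\xi^v(t+\cdot)$ both belong to $E(r,a)$ for some $(u,v)\in\mathcal U$.

If $u^*\in\Nor(t^*)$, then $\Rem_{t^*}\xi^{u^*}\leq0$. So \eqref{remmod} shows that on $\Omega_r$, once $3/n\leq a$, every point of $\Sigma_\theta$ lies within $r'$ of a marked point. By \eqref{hyper} and \eqref{Era}, the expected number of marked points is at most $r^{-d+q(\theta)\gamma_0-Ca}$ for small $r$. Apply Markov's inequality and the Borel--Cantelli lemma along $r=2^{-i}$, and then let $a\to0$. We conclude that almost surely
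\[
\dim\Sigma_\theta\leq d-q(\theta)\gamma_0\quad\text{if }q(\theta)\gamma_0\leq d,\qquad\Sigma_\theta=\varnothing\quad\text{otherwise.}
\]

For $\theta=0$ this gives $\dim\Sigma_0\leq d(\nu-1)$, the upper bound in part (2). For $\nu\geq2$ that bound is trivial.

The inequality $q(\theta)\gamma_0>d$ means that $\cos\theta<3-2\nu$. If $\nu<3/2$, then almost surely $\Sigma_\theta$ is empty for all rational $\theta$ between $\arccos(3-2\nu)$ and $\pi/2$. The hull almost surely has interior points, so no normal cone contains two opposite unit vectors. Convexity of the normal cones now gives part (3).

\section{Proof of Theorem \ref{main}: singular points}\label{lower}

Let $\nu>1$ and $k\geq d+2$. It remains to prove that $\dim\Sigma\geq d\min(\nu-1,1)$ almost surely. We denote by $e_1,\ldots,e_k$ the standard basis of $\R^k$, by $\tau$ the maximizer of $\xi_k$, and by $J$ the differential of $(\xi_1,\ldots,\xi_d)$. Since $\tau$ is independent of $J$, the matrix $J(\tau)$ is almost surely invertible.

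\medskip
\textbf{Case 1.} $\nu>2$. Write $\xi_k=\xi'+\langle\zeta,\iota\rangle$, where $\iota(s)=(\cos2\pi s_l,\sin2\pi s_l)_{l\leq d}$ and $\zeta$ is a non-degenerate Gaussian vector independent of $\xi'$. The function $\Psi(w)=\max(\xi'+\langle w,\iota\rangle)$ is convex and Lipschitz. By Alexandrov's theorem it is almost surely twice differentiable at $\zeta$. So, with a random constant $\Lambda$,
\[
\xi_k(s)+\langle w,\iota(s)\rangle\leq\Psi(\zeta+w)\leq\xi_k(\tau)+\langle w,\iota(\tau)\rangle+\Lambda|w|^2
\]
for all $s,w$. Optimizing in $w$ gives $\xi_k(s)\leq\xi_k(\tau)-|\iota(s)-\iota(\tau)|^2/(4\Lambda)$. Hence the Hessian of $\xi_k$ at $\tau$ is negative definite.

As $X\in C^2$, there is an open ball around $\tau$ on which $\xi^u$ is strictly concave and attains its global maximum, for all $u$ close to $e_k$. For $t$ close to $\tau$, invertibility of $J(t)$ provides a vector $u$ close to $e_k$ and orthogonal to the range of $DX(t)$. The orthogonal complement of this range has dimension at least $k-d\geq2$, and all its vectors near $u$ belong to $\Nor(t)$. Thus $\Sigma$ contains a neighborhood of $\tau$.

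\medskip
\textbf{Case 2.} $1<\nu\leq2$. This case occupies the rest of the paper. Put $\gamma_0=d(2-\nu)$ and fix $\gamma\in(\gamma_0,d)$. It suffices to show that $\dim\Sigma\geq d-\gamma$ almost surely. We first find many points with the required local behavior, with positive probability. Then we place such points on the boundary of the hull.

\subsection{Decomposition into independent pieces}
Choose a smooth radial function $\psi$ supported in the unit ball of $\R^d$ and normalized by
\[
\int_0^\infty\widehat\psi(\rho x)^2\rho^{2\nu+d-1}\,d\rho=|x|^{-2\nu-d}.
\]
Let $W$ be white noise on $\R^d\times(0,1]$ or on $\T^d\times(0,2^{-4}]$. For a Borel subset $U$ put
\[
\xi[U](s)=\int_U\rho^{\nu-(d+1)/2}\,\psi\Big(\frac{s-x}\rho\Big)\,W(dx,d\rho).
\]
Disjoint sets give independent fields. Dilating $U$ and $s$ by a factor $r$ multiplies the field by $r^\nu$ in distribution. Comparing Fourier coefficients of covariances, we see that the field \eqref{cov} can be written as
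\begin{equation}\label{noise}
\xi=\xi_{\mathrm{sm}}+\xi[\T^d\times(0,2^{-4}]],
\end{equation}
up to an additive random constant, which plays no role. Here $\xi_{\mathrm{sm}}$ is an independent stationary $C^\infty$ field.

Let $U(t,r)=B(t,r)\times(0,r]$ and
\[
F_j^t(y)=2^{j\nu}\,\xi\big[U(t,2^{-j})\setminus U(t,2^{-j-1})\big](t+2^{-j}y).
\]
This function vanishes for $|y|\geq2$. Its values for $|y|\leq\frac14$ involve only the noise with $\rho\geq2^{-j-2}$. Let $\mathcal B$ be the separable Banach space of $C^1$ functions supported in $B(0,2)$ which are $C^3$ on $B(0,\frac14)$, with the sum of the two norms. For fixed $t$, the $F_j^t$ are independent identically distributed Gaussian vectors in $\mathcal B$.

The derivatives entering the norm of $F_j^t$ are H\"older continuous in mean square, jointly in $(t,y)$. For example, moving the center of $U(t,1)$ by a distance $\delta$ changes $\nabla\xi[U(t,1)](s)$ by a vector of variance at most $C\int_0^1\rho^{2\nu-3}\min(1,\delta/\rho)\,d\rho$. We therefore choose versions for which $t\mapsto F_j^t\in\mathcal B$ is continuous. By scaling and the Borel--Cantelli lemma, $\|\xi[U(t,2^{-j})]\|_{C^1}\leq j2^{-j(\nu-1)}$ for all large $j$, locally uniformly in $t$. So on $\R^d$, simultaneously for all $t$,
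\begin{equation}\label{series}
\Rem_t\xi[U(t,1)]=S(F_0^t,F_1^t,\ldots),\quad\text{where}\quad S(f_0,f_1,\ldots)(y)=\sum_{j}2^{-j\nu}\Rem_0f_j(2^jy).
\end{equation}
We use the notation $S$ for finite sequences as well.

For $f\in\mathcal B$ we have $|\Rem_0f(y)|\leq C\|f\|\min(|y|^2,|y|)$. Hence
\begin{equation}\label{gauge}
|S(f_0,f_1,\ldots)(y)|\leq C\sup_j\|f_j\|\,\omega(y),\qquad\omega(y)=\sum_{j\geq0}2^{-j\nu}\min(|2^jy|^2,|2^jy|).
\end{equation}
For $|y|\leq1$ the function $\omega$ is comparable to $|y|^\nu$ if $\nu<2$, and to $|y|^2\log(2/|y|)$ if $\nu=2$.

Finally, let $\beta$ be the covariance function of the stationary field $\xi[\R^d\times(\frac12,1]]$. It is smooth, even and supported in $B(0,2)$. As an average of autocorrelations, it has a unique and non-degenerate maximum at $0$. Thus
\begin{equation}\label{beta}
\Rem_0\beta(y)=\beta(y)-\beta(0)\leq-c\min(|y|^2,1).
\end{equation}
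The function $\beta$ belongs to the Cameron--Martin space of $F_0^0$. Indeed, it is produced by shifting the noise by $\rho^{\nu-(d+1)/2}\psi(x/\rho)\one_{1/2<\rho\leq1}$, which is supported in $U(0,1)\setminus U(0,\frac12)$.

\subsection{Blocks of scales}
The next lemma replaces the persistence event by an intersection of independent events, at an arbitrarily small loss in the exponent.

\begin{lm}\label{block}
There are an integer $L\geq1$, constants $a_0,C_0>0$ and a compact set $A\subset\mathcal B^L$ with the following properties.
\begin{enumerate}
\item $\Prob\big((F_0^0,\ldots,F_{L-1}^0)\in A\big)>2^{-\gamma L}$.
\item If $(f_{bL},\ldots,f_{bL+L-1})\in A$ for all $b\geq0$, then
\[
S(f_0,f_1,\ldots)(y)\leq-a_0\,\omega(y)+C_0|y|^2\quad\text{for }|y|\leq1 .
\]
\end{enumerate}
\end{lm}

\begin{proof}
By inner regularity it is enough to find a bounded Borel set $A$. Write $F_j=F_j^0$. For $y\neq0$ let $i=i(y)$ be the integer with $2^{-i-1}<|y|\leq2^{-i}$. Fix a small $a>0$. The constants $c,C$ below do not depend on $a$ or $L$.

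\textit{Suppose that $\nu<2$.} With $\alpha=\min(\nu-1,2-\nu)$, every $f\in\mathcal B$ satisfies
\begin{equation}\label{decay}
|2^{-j\nu}\Rem_0f(2^jy)|\leq C\|f\|\,2^{-\alpha|i-j|}|y|^\nu .
\end{equation}
Near $0$, the field \eqref{noise} is the sum of $\sum_{j\geq4}2^{-j\nu}F_j(2^j\cdot)$ and a smooth Gaussian field. Let $N$ be large. By Fernique's theorem, the following hold outside an event of probability $O(2^{-dN})$:
\[
\sum_{j=4}^{2N}\|F_j\|^2\leq CN,\qquad\|F_j\|\leq j\quad\text{for all }j>2N,
\]
and the second derivatives of the smooth field are at most $N$ near $0$. In that case the smooth field and the terms with $j>2N$ contribute $o(1)|y|^\nu$ to $\Rem_0\xi(y)$ for $2^{-N}\leq|y|\leq2^{-\sqrt N}$. Apply \eqref{perslow} with $r=2^{-N}$, recalling that $\gamma_0<d$. With probability at least $2^{-\gamma_0N-o(N)}$, the above bound on the sum of squares holds together with
\begin{equation}\label{trunc}
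\sum_{j=4}^{2N}2^{-j\nu}\Rem_0F_j(2^jy)\leq2a|y|^\nu\quad\text{for }2^{-N}\leq|y|\leq2^{-\sqrt N}.
\end{equation}

We now choose two places at which to cut this sum. Put $Z_l=\sum_{j=4}^{2N}\|F_j\|2^{-\alpha|j-l|}$. Young's inequality gives $\sum_lZ_l^2\leq CN$. So there are integers $l\in[\sqrt N,2\sqrt N]$ and $l'\in[N-\sqrt N,N]$ with $Z_l,Z_{l'}\leq CN^{1/4}$. At the cost of a factor $CN$ in probability, we may take $l$ and $l'$ non-random. Set $L=l'-l=N-o(N)$ and $f_j=F_{l+j}$ for $0\leq j<L$. Then for all $y\neq0$
\begin{equation}\label{oneblock}
S(f_0,\ldots,f_{L-1})(y)\leq\Big(2a\,\one_{0\leq i<L}+CN^{1/4}\big(2^{-\alpha|i|}+2^{-\alpha|i-L|}\big)\Big)|y|^\nu .
\end{equation}
Indeed, for $0\leq i<L$ we use \eqref{trunc} at the point $2^{-l}y$. By \eqref{decay}, removing the terms with $j<l$ and $j\geq l'$ changes the coefficient of $|y|^\nu$ by at most $C(Z_l2^{-\alpha i}+Z_{l'}2^{-\alpha(L-i)})$. For $i<0$ and $i\geq L$, estimate \eqref{decay} bounds the coefficient directly by $CZ_l2^{-\alpha|i|}$ and $CZ_{l'}2^{-\alpha|i-L|}$, respectively.

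Let $A'$ be the set of $L$-tuples with norms at most $C\sqrt N$ that satisfy \eqref{oneblock}. Its probability is at least $2^{-\gamma_0L-o(L)}$. For a concatenation of elements of $A'$, summing \eqref{oneblock} over the blocks gives
\[
S(f_0,f_1,\ldots)(y)\leq Cw_i|y|^\nu,\qquad w_i=a+N^{1/4}2^{-\alpha\dist(i,L\Z)} .
\]
Put $A=A'+(C_1w_j\beta)_{0\leq j<L}$. By \eqref{beta}, all the new terms in $S$ are non-positive. For $|y|\leq1$ the one with $j=i$ is at most $-cC_1w_i|y|^\nu$. So a large constant $C_1$ ensures that $S\leq-a|y|^\nu$ for concatenations of elements of $A$, which is property (2). The shift has norm at most $C(a\sqrt N+N^{1/4})$. By \eqref{shift}, the probability of $A$ is at least $2^{-(\gamma_0+Ca+o(1))L}$. Property (1) follows if $a$ is small and $N$ is large.

\textit{Suppose that $\nu=2$.} Taylor's formula gives
\[
4^{-j}\Rem_0f(2^jy)=\tfrac12D^2f(0)(y,y)\,\one_{j\leq i}+O\big(\|f\|\,2^{-|i-j|}|y|^2\big).
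\]
The matrices $D^2F_j(0)$ are independent, centered and identically distributed. Apply Kolmogorov's maximal inequality to their partial sums. For large $L$, the tuple $(F_0,\ldots,F_{L-1})$ belongs with probability at least $\frac12$ to the set $A'$ defined by
\[
\max_{j<L}\|f_j\|\leq\sqrt L,\qquad|S(f_0,\ldots,f_{L-1})(y)|\leq C\sqrt L\min(|y|^2,|y|)\quad\text{for all }y .
\]
Put $A=A'+(a\beta,\ldots,a\beta)$. For a concatenation of elements of $A$ and $|y|\leq1$,
\[
S(f_0,f_1,\ldots)(y)\leq\big(C\sqrt L\,(i/L+1)-ca(i+1)\big)|y|^2 .
\]
Since $\omega(y)$ is comparable to $(i+1)|y|^2$, this is property (2) when $L$ is large in terms of $a$. The shift has norm at most $Ca\sqrt L$, so \eqref{shift} gives property (1) for small $a$ and large $L$.
\end{proof}

\begin{st}\label{local}
Let $V=(V_1,\ldots,V_k)$ consist of independent copies of $\xi[\R^d\times(0,1]]$. There are $a_0,C_0,p_0>0$ such that, with probability at least $p_0$, the set $G$ of those $t\in B(0,1)$ for which
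\begin{equation}\label{good}
\Rem_tV_k(y)\leq-a_0\,\omega(y)+C_0|y|^2,\qquad|\Rem_tV(y)|\leq C_0\,\omega(y)\qquad(|y|\leq1)
\end{equation}
has dimension at least $d-\gamma$.
\end{st}

\begin{proof}
Consider the block $(F_j^t)_{bL\leq j<(b+1)L}$ for each coordinate of $V$. Let $\mathcal A_b(t)$ be the event that the block of the last coordinate lies in $A$ and that the blocks of the other coordinates have norms at most a large constant. By Lemma \ref{block}, this constant can be chosen so that $p=\Prob(\mathcal A_b(t))=2^{-\gamma'L}$ with $\gamma'<\gamma$. The sets
\[
G_n=\{t\in B(0,\tfrac12):\ \mathcal A_b(t)\text{ occurs for all }0\leq b<n\}
\]
are compact and decreasing, and $\Prob(t\in G_n)=p^n$.

Suppose that $2^{-(l+1)L}<|t-t'|\leq2^{-lL}$. The events $\mathcal A_b(t)$ with $b\leq l-2$ and the events $\mathcal A_b(t),\mathcal A_b(t')$ with $b\geq l+2$ depend on pairwise disjoint parts of the noise. Therefore
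\[
\Prob(t,t'\in G_n)\leq p^{2n-l-5}\leq p^{2n-5}|t-t'|^{-\gamma'}.
\]
(For $l>n$ the first inequality follows from $\Prob(t\in G_n)=p^n$.)

Let $\mu_n$ be $p^{-n}$ times Lebesgue measure on $G_n$. The mean of its total mass is a positive constant. The second moment of the mass and the mean of the energy $\iint|t-t'|^{\gamma-d}\mu_n(dt)\mu_n(dt')$ are bounded in $n$. By the Paley--Zygmund and Markov inequalities, with positive probability there is a subsequence along which the masses stay away from zero and the energies stay bounded. A weak limit point is a non-zero measure of finite energy on $\bigcap_nG_n$. By Frostman's criterion (see \cite[Chapter 4]{MP}), this intersection has dimension at least $d-\gamma$.

For $t\in\bigcap_nG_n$, the part of $V$ generated by the noise in $U(t,1)$ satisfies \eqref{good}, by \eqref{series}, \eqref{gauge} and Lemma \ref{block}. The remaining part is $C^1$ on $B(t,1)$. It is $C^2$ on $B(t,\frac12)$, where only the noise with $\rho\geq\frac12$ contributes. The corresponding norms are continuous in $t$, and hence almost surely bounded for $t\in B(0,\frac12)$. So the Taylor remainder of this part is at most a random constant times $|y|^2$. Since $|y|^2\leq\omega(y)$ for $|y|\leq1$, enlarging $C_0$ completes the proof.
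\end{proof}

\subsection{From local cones to the convex hull}
Let $\mathcal S$ be the event $\{\dim\Sigma\geq d-\gamma\}$. We will modify $X$ near $\tau$, on an arbitrarily small scale and at bounded cost, so that $\mathcal S$ occurs.

Split the noise of all $k$ coordinates into the strips $2^{-i-1}<\rho\leq2^{-i}$, $i\geq4$, and give the index $i=3$ to the smooth part in \eqref{noise}. Then
\[
X(s)=\sum_{i\geq3}2^{-i\nu}\Phi_i(2^is),
\]
where the $\Phi_i$ are independent smooth stationary fields. For $i\geq4$, the covariance of each coordinate $\Phi_{i,l}$ is the $2^i$-periodization of $\beta$.

\begin{st}\label{global}
For every $\delta>0$ there is $c_\delta>0$ such that, for every $j_1\geq4$ and every event $\mathcal E$ determined by $(\Phi_i)_{i<j_1}$,
\[
\Prob(\mathcal S\cap\mathcal E)\geq c_\delta\,(\Prob(\mathcal E)-\delta).
\]
\end{st}

The complement of $\mathcal S$ can be approximated in probability by such events $\mathcal E$. So Statement \ref{global} gives $0\geq c_\delta(\Prob(\mathcal S^c)-\delta)$ for every $\delta$. Hence $\Prob(\mathcal S)=1$, which finishes the proof of Theorem \ref{main}.

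\begin{proof}[Proof of Statement \ref{global}]
Put $\chi=(\nu-1)/4$.

\textit{Step 1: the choice of a scale.} Define
\[
M_i(t)=\sup_{y\in\R^d}\frac1{1+|y|}\max_{0\leq l\leq3}|D^l\Phi_i(2^it+y)| .
\]
Stationarity and a union bound over unit balls give $\E e^{cM_i(t)^2}\leq C$, uniformly in $i$ and $t$. Also $M_i(t')\leq(1+2^i|t-t'|)M_i(t)$. Using independence in $i$ and a $2^{-n}$-net of the torus, we obtain
\begin{equation}\label{energy}
\E\sup_t\sum_{i\leq n}M_i(t)^2\leq Cn .
\end{equation}
It follows that the average of $\sum_i4^{-\chi|i-j|}\E M_i(\tau)^2$ over $j\in(n,2n]$ is bounded in $n$. By Markov's inequality and \eqref{energy}, there are $\Lambda=\Lambda(\delta)$ and infinitely many $j$ for which the event
\[
\mathcal M=\Big\{M_i(\tau)\leq\Lambda2^{\chi|i-j|}\text{ for all }i,\quad\max_{i<j}\sup_tM_i(t)\leq j,\quad\|J(\tau)^{-1}\|\leq\Lambda\Big\}
\]
has probability at least $1-\delta$. Fix such a $j$, large in terms of $j_1$, $\delta$ and $\gamma$. From now on constants may depend on $\delta$ and $\gamma$, but not on $j_1$ or $j$. Put $r=2^{-j}$ and
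\[
g(y)=r^\nu\min\big(|y/r|^2,|y/r|^{1+\chi}\big).
\]
Write $X=Y+V$, where $Y$ contains the terms with $i<j$ and $V$ those with $i\geq j$. Since $\nu>1+\chi$, on $\mathcal M$ we have
\begin{equation}\label{fine}
|V(\tau+y)|\leq Cr^{\nu-1}(r+|y|),\qquad|DV(\tau)|\leq Cr^{\nu-1}.
\end{equation}

\textit{Step 2: the coarse field.} We claim that on $\mathcal M$
\begin{equation}\label{coarse}
\Rem_tY_k(y)\leq Cg(y)\quad\text{for }|t-\tau|\leq2r\text{ and all }y .
\end{equation}
First let $t=\tau$. For $|y|\geq r$ the claim follows from $\Rem_\tau\xi_k\leq0$ and \eqref{fine}. On $B(\tau,r)$ we have $|D^3Y|\leq Cr^{\nu-3}$. So Taylor's formula at $|y|=r$ shows that all eigenvalues of $D^2Y_k(\tau)$ are at most $Cr^{\nu-2}$. This gives the claim for $|y|<r$.

To move the base point, we use the identity
\begin{equation}\label{move}
D_t\big(\Rem_tf(y)\big)=Df(t+y)-Df(t)-D^2f(t)y .
\end{equation}
For $f=R^\nu\Phi_i(\cdot/R)$ with $R=2^{-i}\geq2r$ and $|t-\tau|\leq2r$, the right-hand side has norm at most $CM_i(\tau)R^{\nu-2}|y|\min(1,|y|/R)$. Summing over dyadic $R$ and using $R^{\nu-2}\leq r^{\nu-2}$, we get
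\[
|\Rem_tY(y)-\Rem_\tau Y(y)|\leq Cr^{\nu-1}|y|\sum_{R\geq2r}(R/r)^\chi\min(1,|y|/R)\leq Cg(y).
\]
This proves \eqref{coarse}.

\textit{Step 3: a peak of bounded Cameron--Martin norm.} Let $R_0$ be a large power of $2$. For $z\in\T^d$ define a function on the torus by
\[
h_z(s)=r^\nu\sum_R(R/r)^{1+2\chi}\,\beta\Big(\frac{s-z}R\Big),
\]
where $R$ runs over the powers of $2$ in $[R_0r,2^{-j_1}]$. It is supported in $B(z,\frac18)$. For a suitable constant $R_0$,
\begin{equation}\label{hz}
\Rem_th_z(y)\leq-cg(y),\qquad|\nabla h_z(t)|\leq Cr^{\nu-1}\qquad\text{for }|t-z|\leq r,\ y\in\mathsf Q .
\end{equation}
To check this, measure lengths in units of $r$ and values in units of $r^\nu$. Since $\nabla\beta(0)=0$, the gradient is at most $C\sum_RR^{2\chi-1}\leq C$. By \eqref{beta} and \eqref{move},
\[
\Rem_th_z(y)\leq-c\sum_RR^{1+2\chi}\min(|y/R|^2,1)+C\sum_RR^{2\chi}\min(|y/R|^2,|y/R|).
\]
For $|y|\leq R_0$, the first sum is at least $R_0^{2\chi-1}|y|^2$ and the second is at most $CR_0^{2\chi-2}|y|^2$. For $R_0\leq|y|\leq\sqrt d\,2^j$, the second sum is at most $CR_0^{2\chi-1}|y|$, while the first is at least
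\[
c\min(|y|,2^{j-j_1})^{1+2\chi}\geq c|y|^{1+\chi},
\]
because $j$ is large in terms of $j_1$. In both ranges the negative term dominates when $R_0$ is large. This proves \eqref{hz}.

Adding $h_z$ to $\xi_k$ amounts to adding $b_i\beta(\cdot-2^iz)$ to $\Phi_{i,k}$. Here $b_i=2^{-2\chi(j-i)}$ for $j_1\leq i\leq j-\log_2R_0$, and $b_i=0$ otherwise. We have
\begin{equation}\label{cost}
\sum_ib_i^2\leq C,\qquad\sum_ib_i|\Phi_{i,k}(2^iz)|\leq C\quad\text{on }\mathcal M\cap\{|\tau-z|\leq r\}.
\end{equation}

\textit{Step 4: the modified field.} Replace the $\Phi_i$ with $i\geq j$ by independent copies, and let $V'$ be the resulting copy of $V$. On $B(0,2)$, the field $r^{-\nu}V'(z+r\,\cdot)$ has the distribution considered in Statement \ref{local}. Let $G$ be the corresponding set. Let $\mathcal G_z$ be the event that $\dim G\geq d-\gamma$ and
\begin{equation}\label{fine2}
|V'(z+y)|\leq Cr^{\nu-1}(r+|y|)\ \text{ for all }y,\qquad|DV'|\leq Cr^{\nu-1}\ \text{ on }B(z,r).
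\end{equation}
The smallest constant in \eqref{fine2} is bounded by a multiple of $\sum_{i\geq j}2^{-(i-j)(\nu-1)}M_i(z)$, computed for the new copies. This has bounded mean. So $\Prob(\mathcal G_z)\geq p_0/2$ if $C$ is large.

Put
\[
X^z=Y+V'+\Lambda'h_z\,e_k ,
\]
where $\Lambda'\geq1$ is a large constant. Assume that $\mathcal M$ and $\mathcal G_z$ occur and that $|\tau-z|\leq r$. Let $t\in z+rG$ and $y\in\mathsf Q$. By \eqref{good}, \eqref{coarse}, \eqref{hz} and \eqref{fine2}, we can choose $\Lambda'$ so that
\begin{equation}\label{margin}
\Rem_tX^z_k(y)\leq-g(y)-a_0r^\nu\omega(y/r)\one_{|y|\leq r}\leq-c\,r^{\nu-1-\chi}\,\omega(y).
\end{equation}
The last inequality uses $\omega(y)\leq C|y|^{1+\chi}$ for $|y|\geq r$, and $\omega(y)\leq Cj\,r^\nu\omega(y/r)$ for $|y|\leq r$.

For the other coordinates we use \eqref{good}, \eqref{fine2} and the bound $M_i\leq j$ for $i<j$. They give
\begin{equation}\label{transv}
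|\Rem_tX^z_l(y)|\leq Cj\,\omega(y),\qquad l<k .
\end{equation}
The same bound on $M_i$ gives $|D^2Y|\leq Cj^2r^{\nu-2}$. Together with \eqref{fine}, \eqref{hz} and \eqref{fine2}, this yields
\[
|DX^z(t)-DX(\tau)|\leq Cj^2r^{\nu-1}.
\]

Recall that $\nabla\xi_k(\tau)=0$ and $\|J(\tau)^{-1}\|\leq\Lambda$. Hence there is $w\in\operatorname{span}(e_1,\ldots,e_d)$ with $|w|\leq Cj^2r^{\nu-1}$ such that $e_k+w$ is orthogonal to the range of $DX^z(t)$. Since $k-1>d$, there is also a unit vector $w'$ orthogonal to this range and to $e_k$. Let $u=e_k+w\pm r^{\nu-1}w'$. By \eqref{margin} and \eqref{transv},
\[
\langle u,X^z(t+y)-X^z(t)\rangle=\langle u,\Rem_tX^z(y)\rangle\leq r^{\nu-1}\big(-c2^{\chi j}+Cj^3\big)\omega(y)\leq0
\]
for all $y\in\mathsf Q$, as $j$ is large. The two choices of sign give linearly independent outer normals at $X^z(t)$. This holds for every $t\in z+rG$, so the event $\mathcal S$ occurs for $X^z$.

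We also need to locate the maximum of $X_k^z$. By \eqref{fine}, \eqref{hz} and \eqref{fine2},
\[
X^z_k(\tau+y)-X^z_k(\tau)\leq Cr^{\nu-1}(r+|y|)-cg(y),\qquad y\in\mathsf Q .
\]
The right-hand side is negative once $|y|/r$ exceeds a constant. So all maximizers of $X^z_k$ lie in $B(z,C_2r)$ for some constant $C_2$.

\textit{Step 5: change of measure.} Let $\mathcal S_z=\mathcal S\cap\{|\tau-z|\leq C_2r\}$, regarded as a set of realizations. Resampling does not change the joint distribution of the $\Phi_i$. Neither resampling nor the shift affects $\mathcal E$. Since $\beta$ is the covariance of $\Phi_{i,k}$, the Cameron--Martin formula gives
\[
\Prob(\mathcal S_z\cap\mathcal E)=\E\Big[\one_{X^z\in\mathcal S_z}\one_{\mathcal E}\exp\Big(-\Lambda'\sum_ib_i\Phi_{i,k}(2^iz)-\frac{\Lambda'^2\beta(0)}2\sum_ib_i^2\Big)\Big].
\]
The event $\mathcal G_z$ is independent of the original fields $\Phi_i$. So Step 4 and \eqref{cost} imply
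\[
\Prob(\mathcal S_z\cap\mathcal E)\geq c\,\Prob\big(\mathcal M\cap\mathcal E\cap\{|\tau-z|\leq r\}\big).
\]
Sum this over a maximal $r$-separated set of points $z\in\T^d$. The events $\mathcal S_z$ have bounded overlap, so the left-hand sides add up to at most $C\,\Prob(\mathcal S\cap\mathcal E)$. The balls $B(z,r)$ cover the torus, so the right-hand sides add up to at least $c\,(\Prob(\mathcal E)-\delta)$. The constants do not depend on $j_1$ or $\mathcal E$, as required.
\end{proof}

\end{document}
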